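# No Geometry Makes Private Heterogeneous Federated Learning Dimension-Free: A Sharp $d^{1/4}$ Barrier Without a Trusted Server

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex federated learning under inter-silo record-level differential privacy (ISRL-DP), where $N$ silos hold $n$ records each and trust neither the server nor one another. In Euclidean geometry, Gao, Lowy, Zhou and Wright (2024) showed that heterogeneous data is free: the privacy error is $\widetilde\Theta(\sqrt d/(\varepsilon n\sqrt N))$ whether or not the silos share a distribution. The usual way to avoid the factor $\sqrt d$ is to change the geometry. Over the $\ell_1$ ball, for example, i.i.d. silos can learn smooth losses with only logarithmic dependence on $d$. This raises two questions: (1) Is heterogeneity still free outside Euclidean geometry? (2) Does *any* geometry let heterogeneous silos avoid a polynomial dependence on $d$?

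We answer both negatively. For **every norm** on $\mathbb R^d$, every $N\ge2$, $\varepsilon\le1$ and polynomially small $\delta$, every ISRL-DP protocol has excess risk $\Omega(\min\{1,d^{1/4}/(\varepsilon n\sqrt N)\})$. This holds for linear losses and for logistic regression, with unlimited interaction. The exponent $1/4$ is optimal, and the nuclear norm attains it. The bound comes from a trade-off: in every geometry where a trusted curator can learn from $\mathrm{polylog}(d)$ records, two heterogeneous silos need $\widetilde\Omega(\sqrt d)$. For nonsmooth losses, we show that no norm improves on the Euclidean rate.

## 1 Introduction

In cross-silo federated learning (FL), institutions such as hospitals train a shared model without pooling their records. A patient may trust her own hospital and nobody else. ISRL-DP (Lowy and Razaviyayn, 2023) models this by requiring the communication itself to be differentially private.

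Two obstacles are central in this setting: silos serve different populations, and models have many parameters. Each has been overcome separately. Gao et al. (2024) proved that arbitrary heterogeneity does not increase the optimal excess risk for convex losses that are Lipschitz in the Euclidean norm. Talwar et al. (2015), Asi et al. (2021) and Bassily et al. (2021) proved that a trusted curator can replace $\sqrt d$ by $\log d$ for smooth losses in a suitable geometry. We show that no geometry overcomes both obstacles at once, and we determine how much of the dimension dependence a change of geometry can remove.

**Problem Setup.** A *geometry* is a norm $\|\cdot\|$ on $\mathbb R^d$, with unit ball $\mathcal W$ and dual norm $\|\cdot\|_*$. The loss $f(\cdot,x)$ is convex and $1$-Lipschitz in this norm. For Lipschitz constant $L$ and radius $D$, the risks below scale by $LD$.

Silo $i\in[N]$ holds $n$ samples from a distribution $\mathcal D_i$, and all samples are independent. The goal is to solve

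$$\min_{w\in\mathcal W}\Big\{F(w):=\frac1N\sum_{i=1}^NF_i(w)\Big\},\qquad F_i(w):=\mathbb E_{x\sim\mathcal D_i}f(w,x).\tag{FL}$$

The *excess risk* of an output $\hat w\in\mathcal W$ is $\mathbb EF(\hat w)-\min_{\mathcal W}F$. An instance is *i.i.d.* if all the $\mathcal D_i$ coincide. Throughout, we write

$$\gamma:=\frac1{\varepsilon n\sqrt N}.$$

In this notation, the Euclidean rate of Gao et al. (2024) is $\widetilde O(1/\sqrt{nN}+\sqrt d\,\gamma)$.

**Contributions.** Over the $\ell_1$ ball, a single silo can learn smooth convex losses with excess risk $\widetilde O(\sqrt{\log d/n}+(\log d/(\varepsilon n))^{2/3})$ (Asi et al., 2021). So can any number of i.i.d. silos.

> **Question 1.** Can heterogeneous silos match the i.i.d. excess risk in non-Euclidean geometries?

**Contribution 1.** They cannot. Over the $\ell_1$ ball, heterogeneous silos incur excess risk $\Omega(\min\{1,\sqrt d\,\gamma\})$, even when $N=2$. The same happens in *every* geometry in which a single silo can learn from polylogarithmically many records (Corollary 2.3).

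One could still hope for some other geometry that is well suited to federation.

> **Question 2.** What is the smallest dependence on $d$ that any geometry allows for heterogeneous silos?

**Contribution 2.** It is $d^{1/4}$. This is our main result. For linear losses and $N\ge 2$,

$$\inf_{\text{norms on }\mathbb R^d}\ \ \inf_{\text{ISRL-DP protocols}}\ \ \sup_{\mathcal D_1,\dots,\mathcal D_N}\ \text{excess risk}\;=\;\widetilde\Theta\Big(\min\Big\{1,\ \frac1{\sqrt{nN}}+\frac{d^{1/4}}{\varepsilon n\sqrt N}\Big\}\Big).\tag{1}$$

The lower bound (Theorem 2.2) loses no logarithmic factors. It places no restriction on rounds, message length or local computation. The upper bound (Theorem 3.1) extends to all smooth convex losses, with the same dependence of the sample size on $d$.

> **Question 3.** For nonsmooth losses, can any geometry improve on the Euclidean rate?

**Contribution 3.** No. Every norm forces excess risk $\Omega(\min\{1,\sqrt d\,\gamma\})$, even for i.i.d. silos. Up to logarithms, the rate of Gao et al. (2024) is therefore the best over all geometries.

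**Table 1.** Records per silo that are necessary and sufficient for a small constant excess risk. We fix $N=2$ and $\varepsilon=1$ and omit logarithmic factors. The lower bounds in the last four rows are proved here.

| Geometry | Loss | I.i.d. silos | Heterogeneous silos |
|---|---|---|---|
| Euclidean | smooth or nonsmooth | $\sqrt d$ | $\sqrt d$ |
| $\ell_1$ | smooth | $\mathrm{polylog}(d)$ | $\sqrt d$ |
| Nuclear norm, square matrices | smooth | $d^{1/4}$ | $d^{1/4}$ |
| Best possible norm | smooth | $\mathrm{polylog}(d)$ | $d^{1/4}$ |
| Best possible norm | nonsmooth | $\sqrt d$ | $\sqrt d$ |

**Our Techniques.** Lower bounds in private optimization usually embed a fixed hard problem, such as Euclidean mean estimation or selection, in the space of gradients. This cannot give (1). The largest almost Euclidean or almost $\ell_\infty$ subspace of a general $d$-dimensional space can have dimension $d^{o(1)}$.

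We instead attach a number $r$ to each norm. Roughly, it is the number of samples needed to estimate the mean of a random point of $\mathcal W$.

- If $r$ is large, two groups of silos can hold data that cancel except in one of $r$ hidden directions. Finding that direction costs $\sqrt r$.
- If $r$ is small, then $r$ independent runs of a protocol reveal its *expected* output. Each run carries little information, so the expected output is nearly determined by little information. A minimax argument, combined with Milman's quotient-of-subspace theorem, shows that such a protocol cannot be accurate on all inputs. This costs $\sqrt{d/r}$.

The larger of the two costs is at least $d^{1/4}$. Appendix A credits the tools that we use.

### 1.1 Preliminaries

**Differential Privacy.** A *protocol* consists of finitely many steps, in each of which one party sends a message. The law of a silo's message may depend arbitrarily on that silo's data and on all earlier messages. The server's messages, including the output $\hat w$, depend only on earlier messages and on its own randomness. Records may be reused in any number of steps. The *transcript* $T$ is the list of all messages. It includes the server's messages, since the server is not trusted.

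**Definition 1.1 (ISRL-DP).** A protocol is $(\varepsilon,\delta)$-ISRL-DP if
$$\mathbb P(T\in S\mid \mathbf X)\le e^\varepsilon\,\mathbb P(T\in S\mid\mathbf X')+\delta$$
for all events $S$ and all distributed data sets $\mathbf X,\mathbf X'$ that differ in one record of one silo.

This guarantee is information-theoretic. It does not rely on cryptographic assumptions or on an honest majority.

**Notation and Assumptions.** We assume $0<\varepsilon\le1$. The Euclidean norm is $|\cdot|$, and $\mathcal B:=\{x:\|x\|_*\le1\}$. A loss is $\beta$-smooth if its gradient is $\beta$-Lipschitz from $\|\cdot\|$ to $\|\cdot\|_*$. The symbols $\gtrsim$ and $\asymp$ hide universal constants, and tildes hide logarithms.

The *linear loss* is $f(w,x)=-\langle w,x\rangle$ with $x\in\mathcal B$. It is convex and $0$-smooth. If $\mu_i$ is the mean of $\mathcal D_i$ and $\mu=\frac1N\sum_i\mu_i$, then the excess risk of $w$ is $\|\mu\|_*-\langle w,\mu\rangle$. The *heterogeneity* of the instance is $\max_i\|\mu_i-\mu\|_*$, which is always at most $2$.

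Mutual information $I(\cdot\,;\cdot)$ is in nats. The squared Hellinger distance is $h^2(P,Q)=\frac12\int(\sqrt P-\sqrt Q)^2=1-\int\sqrt{PQ}$. It is jointly convex, and $\mathrm{TV}\le\sqrt2\,h$.

## 2 Lower Bounds for Every Geometry

Let $\tau\in(0,1)$ be the universal constant fixed in Appendix C.

**Definition 2.1 (Sampling number).** The sampling number $r$ of a geometry is the least positive integer such that
$$\mathbb E_{\sigma}\Big\|\frac1r\sum_{j=1}^r\sigma_jw_j\Big\|\le\tau\qquad\text{for all }w_1,\dots,w_r\in\mathcal W,$$
where $\sigma$ is uniform on $\{\pm1\}^r$.

If the norm is within a factor $\Lambda$ of a Euclidean norm, the left side is at most $\Lambda/\sqrt r$. John's theorem therefore gives $2\le r\le\lceil d/\tau^2\rceil$. Three examples will recur:

- The Euclidean norm has $r\asymp1$.
- The $\ell_1$ norm has $r\asymp d$, as the coordinate vectors show.
- The nuclear norm on $a\times b$ matrices, $a\le b$, has $r\asymp a$. It contains $\ell_1^a$ on the diagonal and is within $\sqrt a$ of the Frobenius norm.

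**Theorem 2.2 (Lower Bounds for Every Norm).** *There is a universal constant $c_0>0$ such that the following holds for every norm on $\mathbb R^d$ and every $(\varepsilon,\delta)$-ISRL-DP protocol with $\delta\le c_0\varepsilon^2/(dn\sqrt N)$.*

*(a) For the linear loss, some i.i.d. instance has excess risk $\gtrsim\min\{1,\sqrt{d/r}\,\gamma\}$.*

*(b) Let $N\ge2$ and $\zeta\in(0,2]$. For the linear loss, some instance of heterogeneity at most $\zeta$ has excess risk $\gtrsim\min\{\zeta,\sqrt r\,\gamma\}$.*

*(c) For a convex $1$-Lipschitz loss that depends only on the norm, some i.i.d. instance has excess risk $\gtrsim\min\{1,\sqrt d\,\gamma\}$.*

*In particular, for $N\ge2$ the worst-case excess risk for the linear loss is*
$$\gtrsim\min\big\{1,(\sqrt r+\sqrt{d/r})\,\gamma\big\}\ \ge\ \min\Big\{1,\frac{d^{1/4}}{\varepsilon n\sqrt N}\Big\}.\tag{2}$$

Part (a) includes $N=1$, which is central DP. Multiplying the sample size bounds from (a) and (b) eliminates $r$.

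**Corollary 2.3 (Central versus federated learning).** *Fix any geometry and a sufficiently small universal constant $\alpha_0$, and let $\delta$ satisfy the condition of Theorem 2.2 in both settings below. Suppose that a trusted curator attains worst-case excess risk $\alpha_0$ for the linear loss from $n_0$ records. Suppose also that $N\ge2$ heterogeneous silos attain it from $n$ records each. Then*
$$(\varepsilon n_0)\cdot(\varepsilon n\sqrt N)\gtrsim\sqrt d .$$

**Remark 2.4 (Logistic regression).** Parts (a) and (b) also hold for the logistic loss with features in $\mathcal B$. See Appendix C.4.

**Remark 2.5 (The size of $\delta$).** The bound (2) also holds under the dimension-free condition $\delta\le c\,\varepsilon^2/(n\sqrt N)^5$, for a universal $c>0$. See Appendix C.4.

**Remark 2.6 (The Euclidean case).** The optimality of the algorithms of Gao et al. (2024) rests on a lower bound of Lowy and Razaviyayn (2023). That bound allows a wider range of $(\varepsilon,\delta)$, but it is stated for sequentially interactive or compositional protocols. Part (a) with $r\asymp1$ gives the same privacy term for all protocols.

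**Sketch of the Proof of Theorem 2.2.** Every hard instance draws a latent vector $z\in\{\pm1\}^k$ with independent coordinates and mean $\theta$. It then turns $z$ into a record by an arbitrary, usually nonlinear, map. Privacy bounds the total Fisher information of the transcript about the $k$ coordinates of $\theta$ by $O(\gamma^{-2})$.

*Part (b).* Take $k=r-1$. Half of the silos use a map $g$ and the other half use $-g$, so their contributions cancel. Now move coordinate $j$ of $\theta$ in opposite directions in the two halves. This creates a signal, and reversing the move reverses its sign. By the cut-and-paste property of protocols, telling these two instances apart is exactly as hard as detecting a *common* move of coordinate $j$. For a typical $j$, that requires $\gamma^{-2}\gtrsim r$.

*Part (a).* Milman's theorem gives vectors $x(z)\in\mathcal B$, indexed by a cube of dimension $k=\lceil d/2\rceil$, that cannot be predicted from $k/4$ nats about $z$. For each predictor, we run the protocol on the prediction's residual and obtain an output correlated with that residual. By the minimax theorem, one low-information channel is correlated with all residuals simultaneously. Now build a predictor from $r$ samples of this very channel. The samples nearly determine the channel's mean, so the channel is almost uncorrelated with the resulting residual. Hence they must carry more than $k/4$ nats, which gives $r\gamma^{-2}\gtrsim d$.

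## 3 A Matching Algorithm for Matrix Geometries

Suppose that $(\mathbb R^d,\|\cdot\|_*)$ is a subspace of the $a\times b$ matrices with the operator norm, and let $m=a+b$. This covers the nuclear norm, the Euclidean norm ($a=1$) and the $\ell_1$ norm (diagonal matrices).

Let $H(x)=\begin{pmatrix}0&x\\x^\top&0\end{pmatrix}$. Its operator norm and its largest eigenvalue both equal $\|x\|_*$. For $U\in\mathbb R^{m\times2}$ with $\|U\|_F=1$, the functional $x\mapsto\operatorname{tr}(U^\top H(x)U)$ has norm at most $1$. It therefore defines a point $w(U)\in\mathcal W$.

Algorithm 1 is a variant of Oja's method (Oja, 1982) and of the noisy power method (Hardt and Price, 2014). Silos release only matrix-vector products, so the noise has dimension $2m$ rather than $d$. Using two columns allows a short analysis with no eigenvalue gap assumption.

**Algorithm 1: ISRL-DP Two-Column Power Method**

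1. Set $\nu^2=36m\gamma^2\ln(1/\delta)$, $R=\lceil2/\nu^2\rceil$ and $\eta=\sqrt{\ln(em)/(R(2+R\nu^2))}$.
2. The server draws $U_0$ uniformly from the unit Frobenius sphere of $\mathbb R^{m\times2}$.
3. For $t=0,\dots,R-1$:
   - The server broadcasts $U_t$.
   - Silo $i$ sends $H(\bar x_i)U_t+Z_{i,t}$. Here $\bar x_i$ is its sample mean, and $Z_{i,t}$ has independent $\mathcal N\big(0,18R\ln(1/\delta)/(\varepsilon n)^2\big)$ entries.
   - The server averages the messages into $G_t$, and sets $Y_t=U_t+\eta G_t$ and $U_{t+1}=Y_t/\|Y_t\|_F$.
4. Return $\hat w=\frac1R\sum_{t<R}w(U_t)$.

**Theorem 3.1 (Upper Bound for Matrix Geometries).** *Let $0<\delta\le1/e$, and let the $\mathcal D_i$ be arbitrary.*

*(a) Algorithm 1 is $(\varepsilon,\delta)$-ISRL-DP. For the linear loss, its excess risk is at most*
$$\mathcal E(n):=6\sqrt{\frac{\ln m}{nN}}+\frac{9\sqrt{m\ln(em)\ln(1/\delta)}}{\varepsilon n\sqrt N}.$$

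*(b) For convex, $1$-Lipschitz, $\beta$-smooth losses and any $K\in[n]$, there is an $(\varepsilon,\delta)$-ISRL-DP protocol with excess risk at most $8\beta/(K+2)+\mathcal E(\lfloor n/K\rfloor)$.*

**Remark 3.2 (The exponent $1/4$ is optimal).** Take any $d$-dimensional subspace of the square matrices of order $\lceil\sqrt d\rceil$, so that $m\asymp\sqrt d$. Part (a) then matches (2) plus the standard non-private lower bound $\Omega(1/\sqrt{nN})$. This proves (1) for $\delta>0$ as in Theorem 2.2. For $\beta=O(1)$, part (b) attains excess risk $\alpha$ with
$$n=\widetilde O\Big(\frac{d^{1/4}}{\varepsilon\alpha^2\sqrt N}+\frac1{\alpha^3N}+\frac1\alpha\Big).$$

**Remark 3.3 (Other tight cases).** For the linear loss, the privacy term in (2) is tight up to logarithms for the nuclear norm of every shape, where $\sqrt r+\sqrt{d/r}\asymp\sqrt{a+b}$. It is also tight for $\ell_1$.

For $\ell_1$ we can also identify the dependence on the heterogeneity $\zeta$. One silo that runs the exponential mechanism (McSherry and Talwar, 2007) on the $2d$ vertices has excess risk $O(\zeta+\sqrt{\ln(2d)/n}+\ln(2d)/(\varepsilon n))$. Whenever $\zeta$ dominates this sum, the minimax risk is therefore $\widetilde\Theta(1/\sqrt{nN}+\min\{\zeta,\sqrt d\,\gamma\})$.

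## 4 Concluding Remarks and Open Questions

Without a trusted server, heterogeneous silos need a number of records polynomial in the dimension in every geometry. The best exponent is $1/4$ for smooth losses and $1/2$ for nonsmooth losses. The geometries in which a trusted curator needs only polylogarithmically many records give heterogeneous silos no polynomial advantage over the Euclidean one.

Three questions remain open. (1) What is the exact rate for each individual norm? The bound (2) is not tight for every norm. (2) For smooth nonlinear losses in the nuclear norm, what is the optimal dependence on the accuracy? (3) Does Theorem 2.2 hold for all $\delta=o(1/(nN))$?

## A Further Discussion of Related Work

**DP Optimization.** Bassily et al. (2014) proved the Euclidean lower bound in the central model. Asi et al. (2021) treated nonsmooth losses in $\ell_1$, and Bassily et al. (2021) treated $\ell_p$ geometries. We know of no earlier dimension-dependent lower bound for approximate DP optimization that covers arbitrary norms, even for $N=1$.

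**DP Federated Learning.** The closest result to our $\ell_1$ bound is that of Zhang et al. (2024) on sparse mean estimation with an untrusted server. Their lower bound is the minimum of a dimension-dependent federated rate and a single-site rate, so it leaves dimension-free learning possible. Li et al. (2024) study heterogeneous sources in transfer learning. Their lower bounds, like that of Auddy et al. (2026), concern protocols that use fresh records in each round.

Selection and sparse estimation are known to be hard in the local, shuffle and pan-private models (Ullman, 2018; Duchi and Rogers, 2019; Cheu and Ullman, 2021). Asi et al. (2026) study selection through federated APIs. McGregor et al. (2010) separated two-party DP from central DP.

**Sources of the Techniques.** Bounding the Fisher information of a private transcript is a form of the fingerprinting method (Bun et al., 2014). It is used in federated estimation by Cai et al. (2024), among others. The cut-and-paste step follows the $\ell_\infty$ lower bound of Bar-Yossef et al. (2004). Approximating a mean by $r$ samples is Maurey's empirical method (Pisier, 1981). The product form of Corollary 2.3 is analogous to the vertex–facet inequality of Figiel et al. (1977). Private Frank–Wolfe methods appear in Talwar et al. (2015) and, for the nuclear norm, in Jain et al. (2018).

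## B An Information Bound for Fully Interactive Protocols

Fix an integer $k\ge1$, a number $p\in(0,1]$ and *record maps* $g_1,\dots,g_N:\{\pm1\}^k\to\mathcal B$. Let $\Theta=[-\frac12,\frac12]^k$. Let $D_\theta$ be the product distribution on $\{\pm1\}^k$ with mean $\theta$. We write $\theta^{j\to a}$ for $\theta$ with coordinate $j$ replaced by $a$.

Given $\theta_i\in\Theta$, each record of silo $i$ is generated from an independent latent variable $\xi$:

- With probability $1-p$, $\xi=\bot$ and the record is $0$.
- With probability $p$, $\xi=z\sim D_{\theta_i}$ and the record is $g_i(z)$.

We call such instances *$p$-diluted*. Their heterogeneity is at most $2p$. Put
$$s:=p^2\varepsilon^2n^2N=(p/\gamma)^2 .$$

Each silo has finitely many possible data sets, so its message laws are dominated by their average. Multiply the message densities and average over the independent data sets. This shows that the transcript has a density of the form
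$$P_{\theta_1,\dots,\theta_N}(t)=\prod_{i=1}^NA_i(t;\theta_i)\tag{3}$$
with respect to a fixed measure. The density is a polynomial in the parameters with integrable coefficients, and its support does not depend on them.

Write $P_\theta$ when every silo uses the same $\theta$, and define
$$\Delta_j(\theta):=\sup_{a,b\in[-1/2,1/2]}h^2\big(P_{\theta^{j\to a}},P_{\theta^{j\to b}}\big).$$

**Lemma B.1.** *Suppose that the protocol is $(\varepsilon,\delta)$-ISRL-DP with $\delta\le p\varepsilon^2/k$. For $\theta$ uniform on $\Theta$, we have $\sum_{j=1}^k\mathbb E\,\Delta_j(\theta)\le6s$.*

*Proof.* **One record.** Fix a parameter $\theta$ common to all silos. The score of one latent variable is the vector $\phi(\xi)\in\mathbb R^k$ with
$$\phi(\bot)=0,\qquad\phi_j(z)=\frac{z_j-\theta_j}{1-\theta_j^2}.$$
Under $D_\theta$, the $\phi_j$ are centered and orthogonal, with $\mathbb E\phi_j^2\le\frac43$ and $|\phi_j|\le2$.

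Condition on the latent variables of all other records. Let $q_\xi$ be the transcript density given $\xi$. Put $\bar q=\mathbb E_\xi q_\xi$ and $\ell_\xi=q_\xi/\bar q-1$. The posterior mean of $\phi(\xi)$ given $T=t$ is then $\mathbb E_\xi[\phi(\xi)\ell_\xi(t)]$.

Write $\ell_\xi=\ell'_\xi+\ell''_\xi$, where $\ell'_\xi$ is $\ell_\xi$ clipped to $[-2\varepsilon,2\varepsilon]$. By Bessel's inequality, for every $t$,
$$\big|\mathbb E_\xi[\phi\,\ell'_\xi]\big|^2=p^2\big|\mathbb E_{z\sim D_\theta}[\phi\,\ell'_z]\big|^2\le\tfrac{16}3p^2\varepsilon^2 .$$

Since $e^\varepsilon\le1+2\varepsilon$ and $e^{-\varepsilon}\ge1-2\varepsilon$, privacy and convexity give
$$\int\bar q\,|\ell''_\xi|\le\int(q_\xi-e^\varepsilon\bar q)_++\int(\bar q-e^\varepsilon q_\xi)_+\le2\delta .$$
Let $\psi(t)=\mathbb E_\xi[\mathbf 1_{\xi\ne\bot}|\ell''_\xi(t)|]$. Then $\psi\le\mathbb E_\xi|\ell_\xi|\le2$ and $\int\bar q\psi\le2p\delta$. Hence
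$$\int\bar q\,\big|\mathbb E_\xi[\phi\,\ell''_\xi]\big|^2\le4k\int\bar q\,\psi^2\le16kp\delta\le16p^2\varepsilon^2 .$$

The posterior mean of $\phi(\xi)$ thus has second moment at most $2(\frac{16}3+16)p^2\varepsilon^2\le43p^2\varepsilon^2$. By Jensen's inequality, the same bound holds without conditioning on the other records.

**One silo.** The score $S_i=\nabla_{\theta_i}\ln P_{\theta_1,\dots,\theta_N}(T)$ is the sum of $\mathbb E[\phi(\xi)\mid T]$ over the $n$ records of silo $i$. The triangle inequality in $L^2$ gives $\mathbb E|S_i|^2\le43p^2\varepsilon^2n^2$.

**All silos.** For $i\ne i'$, the factorization (3) gives
$$\mathbb E[S_{ij}S_{i'j}]=\int\partial_{\theta_{ij}}\partial_{\theta_{i'j}}P_{\theta_1,\dots,\theta_N}=0,$$
because the density always integrates to $1$. The Fisher information of $P_\theta$ in coordinate $j$ is therefore
$$J_j(\theta)=\mathbb E\Big(\sum_iS_{ij}\Big)^2=\sum_i\mathbb ES_{ij}^2 .$$
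So $\sum_jJ_j(\theta)\le43s$ for every $\theta$.

Finally, $\int(\partial_j\sqrt{P_\theta})^2=J_j(\theta)/4$. Cauchy–Schwarz along coordinate $j$ gives
$$\Delta_j(\theta)\le\frac18\int_{-1/2}^{1/2}J_j(\theta^{j\to a})\,da .$$
Averaging over $\theta$ and summing over $j$ gives the bound $43s/8\le6s$. ∎

We will use the following joint law: $\theta$ is uniform on $\Theta$, and $z\sim D_\theta$. Then $z$ is uniform on $\{\pm1\}^k$. Given $z$, the coordinates $\theta_j$ are independent with densities $1+z_j\theta_j$. In particular,
$$\mathbb E[z\mid\theta]=\theta,\qquad\mathbb E[\theta\mid z]=z/12.\tag{4}$$
For any random variable $V$, Pinsker's inequality and the independence of the $z_j$ give
$$\mathbb E\big|\mathbb E[z\mid V]\big|^2\le2\sum_jI(z_j;V)\le2I(z;V).\tag{5}$$

**Lemma B.2.** *Under the hypothesis of Lemma B.1, let $T\sim P_\theta$ be independent of $z$ given $\theta$. Then $I(z;T)\le6s$.*

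*Proof.* Let $z^{\oplus j}$ be $z$ with coordinate $j$ negated. The logarithmic Sobolev inequality on the cube (Gross, 1975) states that, for every real function $\varphi$,
$$\mathbb E[\varphi^2\ln\varphi^2]-\mathbb E[\varphi^2]\ln\mathbb E[\varphi^2]\le\frac12\sum_j\mathbb E\big(\varphi(z)-\varphi(z^{\oplus j})\big)^2 .$$
Let $Q_z$ be the density of $T$ given $z$. Apply the inequality to $\varphi(z)=\sqrt{Q_z(t)}$ and integrate over $t$. This gives
$$I(z;T)\le\sum_j\mathbb E\,h^2(Q_z,Q_{z^{\oplus j}}).$$
Negating $\theta_j$ turns the law of $\theta$ given $z$ into its law given $z^{\oplus j}$. By joint convexity of $h^2$, the $j$th term is at most $\mathbb E\Delta_j(\theta)$. Lemma B.1 completes the proof. ∎

## C Precise Statement and Proof of Theorem 2.2

We use the following result from the geometry of Banach spaces.

**Lemma C.1 (Quotient-of-subspace theorem; Milman, 1985).** *There is a universal constant $\kappa\in(0,1]$ with the following property. Every $d$-dimensional normed space has a subspace $E$ with a quotient of dimension at least $d/2$ whose Banach–Mazur distance to Euclidean space is at most $1/\kappa$.*

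We fix $\tau:=\kappa/96$.

Apply the lemma to $(\mathbb R^d,\|\cdot\|_*)$ and compose the quotient map with a coordinate projection. For each $1\le k\le\lceil d/2\rceil$, this gives a linear map $\pi:E\to\mathbb R^k$ such that
$$|\pi x|\le\|x\|_*\ \text{ for all }x\in E,\qquad\pi(E\cap\mathcal B)\supseteq\{v:|v|\le\kappa\}.\tag{6}$$
For each $z\in\{\pm1\}^k$, choose $x(z)\in E\cap\mathcal B$ with $\pi x(z)=\kappa z/\sqrt k$. The map $z\mapsto x(z)$ need not be linear.

In Propositions C.2–C.4, the protocol is $(\varepsilon,\delta)$-ISRL-DP, $p\in(0,1]$, and $\delta\le p\varepsilon^2/k$.

### C.1 I.I.D. Silos

**Proposition C.2.** *Let $1\le k\le\lceil d/2\rceil$ and $p\le\frac15\gamma\sqrt{k/r}$. Let $\alpha$ be the supremum of the excess risk for the linear loss over $p$-diluted i.i.d. instances. Then $\alpha\ge2\tau p$.*

*Proof.* We define a zero-sum game and bound its value from both sides. Let $z$ be uniform on $\{\pm1\}^k$.

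**The game.** Let $\Omega$ be the set of functions $\omega(z)=\mathbb E[w\mid z]$, where $w$ is a random point of $\mathcal W$ with $I(z;w)\le6s$. Mutual information is convex in the channel, so $\Omega$ is convex.

For a random variable $V$ with $I(z;V)\le k/4$, let $z'$ be a copy of $z$ that is conditionally independent of $z$ given $V$. Define the *residual*
$$u_V(z):=x(z)-\mathbb E[x(z')\mid z].$$
It takes values in $E$ and satisfies $\|u_V(z)\|_*\le2$. Let $\mathcal U$ be the set of these residuals.

The set $\mathcal U$ is also convex. To see this, choose between two variables $V$ by an independent coin, and record the coin as part of the new variable. Both the information and the residual are then averaged.

Both sets are nonempty bounded subsets of a finite-dimensional space, and the payoff $\mathbb E\langle\omega(z),u(z)\rangle$ is bilinear. The minimax theorem, applied to their closures, gives
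$$\mathrm{val}:=\inf_{u\in\mathcal U}\sup_{\omega\in\Omega}\mathbb E\langle\omega(z),u(z)\rangle=\sup_{\omega\in\Omega}\inf_{u\in\mathcal U}\mathbb E\langle\omega(z),u(z)\rangle .$$

**Lower bound on the value.** Fix $u=u_V\in\mathcal U$, and let $\bar u(\theta)=\mathbb E_{z\sim D_\theta}u(z)$. Define a channel from $z$ to $\hat w$ as follows. Draw $\theta$ from its conditional law given $z$. Then run the protocol on fresh data from the $p$-diluted instance in which every silo has parameter $\theta$ and record map $u/2$.

By Lemma B.2, $I(z;\hat w)\le6s$, so $\omega(z)=\mathbb E[\hat w\mid z]$ belongs to $\Omega$. The instance is i.i.d. with mean $p\bar u(\theta)/2$, and $\hat w$ is independent of $z$ given $\theta$. Therefore
$$\mathbb E\langle\omega(z),u(z)\rangle=\mathbb E\langle\hat w,\bar u(\theta)\rangle\ge\mathbb E\|\bar u(\theta)\|_*-\frac{2\alpha}p .$$

Since $|2\theta|\le\sqrt k$, equations (6), (4) and (5) give
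$$\begin{aligned}
\mathbb E\|\bar u(\theta)\|_*&\ge\mathbb E\Big\langle\frac{2\theta}{\sqrt k},\pi u(z)\Big\rangle=\frac{2\kappa}k\,\mathbb E\big\langle\theta,\,z-\mathbb E[z'\mid z]\big\rangle\\
&=\frac{\kappa}{6k}\,\mathbb E\langle z,z-z'\rangle=\frac\kappa{6k}\Big(k-\mathbb E\big|\mathbb E[z\mid V]\big|^2\Big)\ge\frac\kappa{12}=8\tau .
\end{aligned}$$
Thus $\mathrm{val}\ge8\tau-2\alpha/p$.

**Upper bound on the value.** Fix $\omega\in\Omega$ and a channel that realizes it. Let $V=(w_1,\dots,w_r)$ consist of $r$ outputs of this channel that are conditionally independent given $z$. Then
$$I(z;V)\le\sum_{l=1}^rI(z;w_l)\le6rs\le k/4,$$
so $u_V\in\mathcal U$.

Let $\bar w=\frac1r\sum_lw_l$. Symmetrization, applied conditionally on $z$, and Definition 2.1 give $\mathbb E\|\bar w-\omega(z)\|\le2\tau$. The pairs $(V,z)$ and $(V,z')$ have the same law, so $\mathbb E\langle\bar w,x(z)-x(z')\rangle=0$. Hence
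$$\mathbb E\langle\omega(z),u_V(z)\rangle=\mathbb E\big\langle\omega(z)-\bar w,\,x(z)-x(z')\big\rangle\le2\,\mathbb E\|\omega(z)-\bar w\|\le4\tau .$$
Thus $\mathrm{val}\le4\tau$. Comparing the two bounds gives $\alpha\ge2\tau p$. ∎

### C.2 Heterogeneous Silos

**Proposition C.3.** *Let $N\ge2$, $1\le k<r$ and $p\le\frac17\tau\gamma\sqrt k$. Let $\alpha$ be the supremum of the excess risk for the linear loss over $p$-diluted instances. Then $\alpha\ge\tau p/6$.*

*Proof.* **Hidden directions.** Since $k<r$, there are $w_1,\dots,w_k\in\mathcal W$ with $\mathbb E_\sigma\|\sum_j\sigma_jw_j\|>\tau k$. For each $\sigma\in\{\pm1\}^k$, choose $g(\sigma)\in\mathcal B$ with
$$\Big\langle\sum_j\sigma_jw_j,\,g(\sigma)\Big\rangle=\Big\|\sum_j\sigma_jw_j\Big\| .$$

The function $\bar g(\theta)=\mathbb E_{z\sim D_\theta}g(z)$ maps $[-1,1]^k$ into $\mathcal B$ and is affine in each coordinate. Its derivative $v_j(\theta)=\partial_j\bar g(\theta)$ therefore satisfies $\|v_j(\theta)\|_*\le1$. For $\theta$ uniform on $\Theta$, we have $\mathbb Ev_j(\theta)=v_j(0)=\mathbb E_\sigma[\sigma_jg(\sigma)]$. Consequently,
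$$\frac1k\sum_j\mathbb E\|v_j(\theta)\|_*\ge\frac1k\sum_j\big\langle w_j,\mathbb E_\sigma[\sigma_jg(\sigma)]\big\rangle>\tau.\tag{7}$$

**The instances.** Give the record map $g$ to a first group of $\lfloor N/2\rfloor$ silos, and $-g$ to a second group of the same size. If a silo is left over, give it the zero map. Let $\rho=\lfloor N/2\rfloor/N\ge\frac13$.

Fix $\theta$ and $j$. For signs $a,b$, let $P^{ab}$ be the transcript law when the first group uses $\theta^{j\to a/2}$ and all other silos use $\theta^{j\to b/2}$. The pooled mean is $\mu=p\rho\,v_j(\theta)$ in the instance $(+,-)$, and $-\mu$ in the instance $(-,+)$.

**Indistinguishability.** By (3), $P^{+-}P^{-+}=P^{++}P^{--}$ pointwise. Hence
$$h^2(P^{+-},P^{-+})=h^2(P^{++},P^{--})\le\Delta_j(\theta).$$

For every $w\in\mathcal W$, the excess risks under $\mu$ and $-\mu$ are nonnegative and sum to $2\|\mu\|_*$. Integrating against $\min\{P^{+-},P^{-+}\}$ gives
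$$\alpha\ge\|\mu\|_*\big(1-\mathrm{TV}(P^{+-},P^{-+})\big)\ge\frac p3\Big(\|v_j(\theta)\|_*-\sqrt{2\Delta_j(\theta)}\Big).$$

Average over $\theta$ and $j$. By (7), Jensen's inequality and Lemma B.1,
$$\alpha\ge\frac p3\Big(\tau-\sqrt{12s/k}\Big).$$
Since $s\le\tau^2k/49$, this is at least $\tau p/6$. ∎

### C.3 Nonsmooth Losses

Let $Y=\{w\in\mathbb R^d:\langle w,x\rangle=0\text{ for all }x\in\ker\pi\}$. For $x\in\mathcal B$, define
$$f(w,x)=\tfrac12\Big(\min_{y\in Y}\|w-y\|-\langle w,x\rangle\Big).$$
This loss is convex and $1$-Lipschitz.

**Proposition C.4.** *Let $1\le k\le\lceil d/2\rceil$ and $p\le\tau\gamma\sqrt k$. For this loss, some i.i.d. instance has excess risk at least $4\tau p$.*

*Proof.* Give every silo the record map $x(\cdot)$ and a common parameter $\theta$, uniform on $\Theta$. The pooled mean $\mu$ lies in $E\cap\mathcal B$ and satisfies $\pi\mu=p\kappa\theta/\sqrt k$.

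**The optimum.** By (6), the functional $x\mapsto\langle2\theta/\sqrt k,\pi x\rangle$ has norm at most $1$ on $E$. By the Hahn–Banach theorem, it extends to some $y\in\mathcal W\cap Y$. Hence
$$\mathbb E\min_{\mathcal W}F\le\mathbb EF(y)=-\frac{p\kappa}k\,\mathbb E|\theta|^2=-\frac{p\kappa}{12}=-8\tau p .$$

**The output.** Let $w'\in Y$ be a nearest point to $\hat w$. Then $\|w'\|\le2$. Since $\|\mu\|_*\le1$, we also have $F(\hat w)\ge-\frac12\langle w',\mu\rangle$.

On $E$, the functional $w'$ has the form $x\mapsto\langle a,\pi x\rangle$. By (6), $|a|\le2/\kappa$, and $a$ is a function of $T$. Therefore
$$\mathbb EF(\hat w)\ge-\frac{p\kappa}{2\sqrt k}\,\mathbb E\langle a,\theta\rangle\ge-\frac p{\sqrt k}\,\mathbb E\big|\mathbb E[\theta\mid T]\big| .$$

With $z$ as in Lemma B.2, $\mathbb E[\theta\mid T]=\mathbb E[z\mid T]$. That lemma and (5) give $\mathbb EF(\hat w)\ge-p\sqrt{12s/k}\ge-4\tau p$. The excess risk, averaged over $\theta$, is thus at least $4\tau p$. ∎

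### C.4 Completing the Proofs

*Proof of Theorem 2.2.* Take $c_0=\tau^3/10$. We use $\gamma\ge1/(n\sqrt N)$, $r-1\le d/\tau^2$ and $r\le2d/\tau^2$. Choose the parameters as follows.

- For (a), use Proposition C.2 with $k=\lceil d/2\rceil$ and $p=\min\{1,\frac15\gamma\sqrt{k/r}\}$.
- For (b) with $\zeta\ge1/(n\sqrt N)$, use Proposition C.3 with $k=r-1\ge r/2$ and $p=\min\{\zeta/2,\frac17\tau\gamma\sqrt k\}$. The instances have heterogeneity at most $2p\le\zeta$.
- For (c), use Proposition C.4 with $k=\lceil d/2\rceil$ and $p=\min\{1,\tau\gamma\sqrt k\}$.

In each case $p\ge\tau/(10n\sqrt N)$ and $k\le d/\tau^2$. Hence $\delta\le p\varepsilon^2/k$, as the propositions require.

If $\zeta<1/(n\sqrt N)$, then (b) follows from (a). Indeed, the instances in (a) have heterogeneity $0$ and give excess risk $\gtrsim1/(n\sqrt N)$. Finally, (2) follows from (a) and (b) with $\zeta=2$. ∎

*Proof of Remark 2.4.* Use the label $+1$ and the feature vector $\lambda x$, where $\lambda=\tau/3$. For all real $t$,
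$$0\le\ln(1+e^{-t})-\ln2+t/2\le t^2/8 .$$
On a $p$-diluted instance, the logistic excess risk is therefore at least $\lambda/2$ times the linear excess risk, minus $p\lambda^2/8$. Propositions C.2 and C.3 both give worst-case linear excess risk at least $\tau p/6$. The worst-case logistic excess risk is thus at least $\tau^2p/72$. ∎

*Proof of Remark 2.5.* Let $k_0=\lceil49/(\tau\gamma)^2\rceil$. If $r>k_0$, then Proposition C.3 with $k=k_0$ and $p=1$ gives constant excess risk.

Otherwise, argue as for Theorem 2.2, but in part (a) cap $k$ at $\lceil25r/\gamma^2\rceil$. At that value, $p=1$ is already allowed. In all cases $k=O((n\sqrt N)^4)$ and $p\gtrsim1/(n\sqrt N)$, so the stated condition implies $\delta\le p\varepsilon^2/k$. ∎

## D Proof of Theorem 3.1

**Privacy.** Changing one record of silo $i$ changes $H(\bar x_i)U_t$ by at most $2/n$ in Frobenius norm. Given the earlier messages, no other party's message depends on that record. By the Gaussian mechanism and composition for zero-concentrated DP (Bun and Steinke, 2016), the transcript is $\varrho$-zCDP with $\varrho=\varepsilon^2/(9\ln(1/\delta))$. This implies $(\varrho+2\sqrt{\varrho\ln(1/\delta)},\delta)$-DP, and the first parameter is at most $\varepsilon$.

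**Empirical risk.** Condition on the data. Let $\bar x=\frac1N\sum_i\bar x_i$ and $\lambda=\|\bar x\|_*\le1$. Let $e$ be a unit eigenvector of $H(\bar x)$ with eigenvalue $\lambda$. We have $G_t=H(\bar x)U_t+Z_t$, where $Z_t$ has independent centered Gaussian entries of equal variance and $\mathbb E\|Z_t\|_F^2=R\nu^2$.

We track $a_t=U_t^\top e\in\mathbb R^2$, which satisfies
$$a_{t+1}=\frac{(1+\eta\lambda)a_t+\eta Z_t^\top e}{\|Y_t\|_F}.$$

For the numerator, recall that $\ln|\cdot|$ is subharmonic on $\mathbb R^2$. Thus $\mathbb E\ln|c+g|\ge\ln|c|$ for every $c\in\mathbb R^2$ and every centered isotropic Gaussian $g$. For the denominator, $\ln y\le y-1$ gives
$$\mathbb E\big[\ln\|Y_t\|_F^2\mid U_t\big]\le2\eta\langle w(U_t),\bar x\rangle+\eta^2(1+R\nu^2).$$

Using also $2\ln(1+\eta\lambda)\ge2\eta\lambda-\eta^2$, we obtain
$$\mathbb E\ln|a_{t+1}|^2\ge\mathbb E\ln|a_t|^2+2\eta\big(\lambda-\mathbb E\langle w(U_t),\bar x\rangle\big)-\eta^2(2+R\nu^2).$$

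The variable $|a_0|^2$ has the $\mathrm{Beta}(1,m-1)$ distribution, so $\mathbb E\ln|a_0|^2=-\sum_{l<m}1/l\ge-\ln(em)$. Also $|a_R|\le1$. Summing over $t$ gives
$$\lambda-\mathbb E\langle\hat w,\bar x\rangle\le\frac{\ln(em)}{2\eta R}+\frac\eta2(2+R\nu^2)=\sqrt{\ln(em)\,(2/R+\nu^2)}\le\nu\sqrt{2\ln(em)} .$$
This is at most the second term of $\mathcal E(n)$.

**Excess risk.** The excess risk exceeds the empirical one by at most $2\,\mathbb E\|\bar x-\mu\|_*$. For fixed $a\times b$ matrices $x_1,\dots,x_M$ of operator norm at most $1$, the matrix Rademacher inequality (Tropp, 2015, Theorem 4.1.1) gives $\mathbb E_\sigma\|\sum_l\sigma_lx_l\|_{\rm op}\le\sqrt{2M\ln m}$. Symmetrization requires only independence, so
$$\mathbb E\|\bar x-\mu\|_*\le2\sqrt{\frac{2\ln m}{nN}} .$$
This proves (a).

**Smooth losses.** We run the Frank–Wolfe method with an inexact linear step (Jaggi, 2013). Each silo splits its data into $K$ disjoint batches of size $\lfloor n/K\rfloor$. Start at $w_0=0$. In phase $t=0,\dots,K-1$, run Algorithm 1 on the vectors $-\nabla f(w_t,x)\in\mathcal B$, with $x$ ranging over batch $t$. Call its output $v_t$, and set
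$$w_{t+1}=w_t+\eta_t(v_t-w_t),\qquad\eta_t=\frac2{t+2}.$$
Each record enters only one phase, so the protocol is $(\varepsilon,\delta)$-ISRL-DP.

Let $w^*$ minimize $F$ over $\mathcal W$, and write $\mathcal E=\mathcal E(\lfloor n/K\rfloor)$. Batch $t$ is independent of $w_t$, so part (a) gives $\mathbb E\langle v_t-w^*,\nabla F(w_t)\rangle\le\mathcal E$.

Put $b_t=\mathbb EF(w_t)-F(w^*)-\mathcal E$. Smoothness, convexity and $\|v_t-w_t\|\le2$ give
$$b_{t+1}\le(1-\eta_t)b_t+2\beta\eta_t^2 .$$
Since $\eta_0=1$, induction yields $b_K\le8\beta/(K+2)$. This proves (b). ∎
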